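# Constraints Consensus for Distributed Linear Programming Can Need $n^{d-O(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constraints consensus, $n$ processors solve a linear program in $d$ variables by repeatedly exchanging bases. Its completion time was conjectured to be linear in $n$. We show that, for fixed $d$, at most $d+1$ constraints per node and static networks, the worst case lies between $\Omega(n^{d-13})$ (for $d\ge18$) and $O(n^d)$. The lower bound is attained on a directed ring. On programs without uncertainty, the same bounds hold for the randomized version of the algorithm over time-varying networks with flooding time $O(n)$. For both algorithms, linear time already fails in two variables, with one constraint per node and a static graph of bounded degree: the worst case is then $\Theta(n^2)$. For $d\ge16$, linear time also fails when the constraints of a suitable program are placed uniformly at random on a graph of logarithmic diameter. All the programs constructed are feasible and non-degenerate.

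## 1. Introduction

Linear programs with few variables and many constraints arise in localization, formation control and robust design. When the constraints are scattered over a network, it is natural to transmit only a *basis*, the $d$ constraints that determine a node's current solution.

In Notarstefano and Bullo (2011), this idea is turned into the constraints consensus algorithm. Finite-time convergence is proved, and a conservative time bound is obtained by counting bases. The completion time is conjectured to be linear in the number $n$ of nodes, and the conjecture is supported by Monte Carlo experiments. Related schemes are developed in Carlone et al. (2014) for sampled convex programs and in Bürger et al. (2014) for cutting planes. In Chamanbaz et al. (2017), a randomized verification step is added to handle uncertain constraints. The simulations reported there need about thirty transmissions per node for $10\le n\le100$, but no bound on the number of rounds is given. A mixed-integer extension, with a variant that stops in finite time, appears in Chamanbaz et al. (2019). Few-round protocols are known in other communication models (Assadi et al., 2019; Hinnenthal et al., 2019), and they rely on the reweighting method of Clarkson (1995).

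The closest lower bounds concern centralized pivoting. Exponential examples in growing dimension go back to Klee and Minty (1972), and Avis and Friedmann (2017) defeat a round-robin rule by encoding a counter in a linear program. In fixed dimension, Amenta and Ziegler (1999) obtain primal simplex paths of length $\Theta(m^{\lfloor d/2\rfloor})$ with $m$ constraints, the largest order that the number of vertices allows. For random dual pivots, Gärtner et al. (2001) and Milatz (2018) prove polylogarithmic lower bounds. These results do not transfer directly to a network, where every constraint is re-examined regularly and every node remembers its previous basis.

This paper determines the exponent of the worst-case completion time up to an absolute additive constant. First, we prove an $O(n^d)$ upper bound. Second, we construct programs that need $\Omega(n^{d-13})$ rounds. Their bases simulate a counter with almost one digit per variable, and each digit is moved to another variable before its constraints are re-examined. Third, a separate construction disproves linear time with one constraint per node, both for worst-case and for random placement. We make no claim about the particular random families used in the published experiments.

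Section 2 states the problem and Section 3 recalls the two algorithms. Section 4 contains the main theorem and its proof.

## 2. Problem Formulation

A network of $n$ nodes has to solve

$$\min_{\theta\in\mathbb R^d} c^T\theta\quad\text{subject to }\Theta\text{ and }H^i(q),\qquad q\in\mathbb Q,\ i=1,\dots,n. \tag{1}$$

We call a linear inequality a *row*. The finite set of rows $H^i(q)$ is known only to node $i$. All nodes know $c$ and a set $\Theta$ of at most $2d$ rows, over which the cost is bounded below.

Our results concern feasible programs in which $H^i(q)=H^i$ does not depend on $q$. Since this is a special case of the uncertain problem, the lower bounds apply to that problem too. A row held by several nodes counts once.

**Assumption 1 (Non-degeneracy).** Every set of rows with a finite minimum has a unique minimizer, at which exactly $d$ of its rows are active.

In round $t$, messages travel along the edges of a directed graph $\mathcal G(t)$.

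**Assumption 2 (Flooding time).** There is an integer $\Phi$ such that, starting in any round, information can be relayed from any node to any other within $\Phi$ rounds.

For a static graph, $\Phi$ is the diameter. Under uniform joint strong connectivity with period $L$, one can take $\Phi=nL$.

**Notation.** A *basis* is a set of $d$ rows with independent normals whose common boundary point, called its *point*, minimizes the cost over these rows with strictly positive multipliers. Its cost is $J(B)$, and $J^*$ is the optimal cost of (1). Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$. We repeatedly use the following fact.

> (F) If a set of rows $H$ contains a basis $B$ whose point satisfies $H$, then $B$ is the optimal basis of $H$.

## 3. Deterministic and Randomized Constraints Consensus

Algorithm 1 describes both constraints consensus (CC) and randomized constraints consensus (RCC).

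---

**Algorithm 1** (node $i$)

**Initialization:** $B^i(1)$ is the optimal basis of $\Theta$ and the node's nominal rows. The point of $B^i(t)$ is denoted by $\theta^i(t)$.

**Evolution:**

1. **Verification.** In CC, set $G=H^i$. In RCC, if $\theta^i(t)$ has just changed, test it on random samples of $q$ and set $G=H^i(q)$ for the first violated sample. If there is no test or no violation, set $G=\emptyset$.
2. **Optimization.** Send $B^i(t)$ to the out-neighbors. Let $B^i(t+1)$ be the optimal basis of the union of $\Theta$, $G$, $B^i(t)$ and the bases received.

---

The *completion time* $T$ is the number of rounds until every node holds the optimal point.

**Remark 1.** Without uncertainty, RCC sets $G=H^i$ exactly when $\theta^i(t)$ violates $H^i$. Its evolution therefore does not depend on the sample sizes, or on the accuracy and confidence levels. It differs from CC in that a node reacts to an incoming basis with its own rows one round later.

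## 4. Analysis of the Completion Time

**Theorem 1.** *Let $d\ge2$ and $\alpha=\max\{1,\lfloor d/4\rfloor\}$. Consider feasible programs without uncertainty that satisfy Assumption 1.*

*(i) Under Assumption 2, if the program has $M$ rows, including $\Theta$, then CC and RCC satisfy*
$$T\le(\Phi+1)\left(d\binom{M}{d-1}+1\right).$$
*In particular, $T=O(n^d)$ when $M=O(n)$ and $\Phi=O(n)$.*

*(ii) Let $d\ge18$, let $b$ be a positive multiple of $3$, and let $n\ge19db$. There is a program with at most $d+1$ rows per node for which*
$$T\ge n\,(b^{\,d-14}-3).$$
*This holds for CC on the static directed ring, and for RCC on a directed ring whose edges are activated in turn, with $\Phi\le4n$. Hence $T=\Omega(n^{d-13})$ occurs for fixed $d$, and $T\ge3^{d-14}$ occurs with $n=57d$.*

*(iii) For infinitely many $n$, there are a static strongly connected digraph with in- and out-degrees at most $3$ and a program with one row per node for which CC and RCC have $T=\Omega(n^{\alpha+1})$. For $d=2$, this matches (i).*

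*(iv) For infinitely many $n$, there are such a digraph of diameter $O(\log n)$ and a list of $n$ rows, with repetitions, with the following property. If the list is assigned to the nodes by a uniformly random bijection, then with probability at least $1/2$ both algorithms have $T=\Omega(n^{\alpha/3})$.*

The constructions for (ii)–(iv) rest on finitely many strict inequalities between slacks and multipliers. A sufficiently small generic perturbation of the rows and the cost preserves these and enforces Assumption 1. We apply it without further mention. Nodes to which no row is assigned hold a redundant one.

### Proof of first statement

Let $v(t)=\max_iJ(B^i(t))$, which is non-decreasing. Suppose $v(t)<J^*$, and let node $i$ attain the maximum. As in Clarkson (1995), $\theta^i(t)$ violates a row $h$ of the optimal basis. Let node $j$ hold $h$.

Follow a relay path from $i$ to $j$, including the rounds spent waiting at a node. Each basis along it is optimal for a program containing the preceding basis. By round $t+\Phi+1$, the path reaches a basis at node $j$ whose point satisfies $h$.

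Join consecutive bases by dual simplex pivots. By Assumption 1, each pivot keeps $d-1$ rows active and strictly increases the cost. This gives a polygonal line of increasing cost whose segments lie on lines defined by $d-1$ rows. Its first point satisfying $h$ is the unique intersection of one such line with the boundary of $h$. The cost of this point lies in $(v(t),v(t+\Phi+1)]$.

There are at most $d\binom M{d-1}$ such intersection points, and successive periods of $\Phi+1$ rounds use different ones. So $v$ reaches $J^*$ within that many periods. A basis of cost $J^*$ has the optimal point, by uniqueness, and it reaches all nodes in $\Phi$ more rounds. ∎

### Proof of second statement

A basis will travel around the ring and store the number $N$ of completed laps, one base-$b$ digit per coordinate. One further coordinate, the *marker*, is close to $1$, and all others are small. Rows for larger digits have to be offered in every lap. We offer them only while the marker is at a position where all digit values look alike to first order.

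**Step 1: Coordinates.** Put
$$R=\lfloor d/3\rfloor-4,\qquad k=3R\ge d-14,\qquad P=2R,\qquad \kappa=b^k.$$
The coordinates are $w_0,w_1,w_2$ and $x_{a,j}$, where $-1\le a\le R+1$ and $j\in\mathbb Z_3$. The cost is their sum, and $\Theta$ is the box $[-2,2]^{3R+12}$. Any remaining coordinate gets a positive cost and a lower bound in $\Theta$, and is ignored from now on. Let $S_a$ be the *group* of the three coordinates $x_{a,j}$, and let $X_a$ be their sum.

A lap consists of *stops* $\varphi=0,\dots,P-1$, at the positions $0,1,\dots,R,R-1,\dots,1$. At a given stop, $r$ denotes the position and $r'$ the next one. In lap $N$ the marker is $x_{r,N}$. The *target* of the stop is the group $S_{2r-r'}$.

For $0\le\ell<k$, let $u_\ell(N)$ be $b^\ell$ times digit $\ell$ of $N$. We consider the laps $0\le N\le\kappa-3$, so that $\sum_\ell u_\ell(N+j)=N+j$ for $j=0,1,2$.

Digit $\ell$ belongs to the *link* between the positions $\rho=\lfloor\ell/3\rfloor$ and $\rho+1$. It has two *homes*:

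- $x_{\rho+2,\ell}$, in use at the positions $I=\{0,\dots,\rho\}$;
- $x_{\rho-1,\ell}$, in use at the positions $I=\{\rho+1,\dots,R\}$.

At position $r$, the homes in use fill exactly the groups other than $S_{r-1},S_r,S_{r+1}$. The three digits of the link between $r$ and $r'$ are *written* at this stop. The homes they will use at $r'$ form the target.

**Step 2: Rows.** Let $\eta>0$ be small. In this proof, $O(\cdot)$ refers to $\eta\to0$ with $b$ and $d$ fixed. For a stop $\varphi$ at position $r$, put $Y_\varphi=(1-\eta^4\varphi/P)X_r$, and let $Y_P=Y_0$. The stop has the following rows.

*Mass rows.* These are the *narrow* row and the *wide* row
$$Y_\varphi\ge1,\qquad\quad Y_\varphi+Y_{\varphi+1}\ge1+4\eta^5(X_r-X_{r'}). \tag{2}$$

*Zero rows.* Each coordinate $x$ in $S_{r-1}\cup S_r\cup S_{r+1}$ has the row
$$x\ge\eta^5(\gamma X_r-2),$$
where $\gamma=1$ on the target and $\gamma=3$ elsewhere.

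*Signal rows.* Each digit $\ell$ being written has the row
$$w_{\ell\bmod3}\ \ge\ \eta^5\kappa X_r+\eta\sum_{\ell'\le\ell}(\text{home of }\ell'\text{ in use at }r).$$

*Digit rows.* For each digit $\ell$ being written, split $\{0,\dots,b^{\ell+1}-1\}$ into maximal intervals on which
$$(\beta_0,\beta_1,\beta_2)=\big(u_\ell(y),u_\ell(y+1),u_\ell(y+2)\big)$$
is constant. There are at most $3b$ intervals. Call their left ends $y_0<y_1<\cdots$, and put
$$\sigma_m(y)=\sum_{i=1}^m\left(y-y_i+1/\pi\right).$$
At an integer $y$ of this range the numbers $\sigma_m(y)$ are distinct, and the largest belongs to the interval containing $y$.

Let $x$ be the home of $\ell$ in the target, with position set $I$. For each interval $m$ and each $\nu\in\mathbb Z_3$, take the row
$$x\ \ge\ \eta^4\sum_{a\in I}\sum_{j=0}^2\beta_jx_{a,\nu+j}-2\eta^5\sum_{a=0}^R\sum_{j=0}^2j\,x_{a,\nu+j}+\eta^6\sigma_m\!\left(\eta^{-5}w_{\ell\bmod3}-\kappa\right). \tag{3}$$
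For $\ell=0$ there are two exceptions: $\beta_2$ is replaced by $\kappa$ at the first stop, and $\beta_0$ is replaced by $\kappa$ at the last stop.

Row (3) is *correct for lap $N$* if $\nu\equiv N$ and its interval contains $N\bmod b^{\ell+1}$. Its *age* in lap $N$ is the $j\in\{0,1,2\}$ with $j\equiv N-\nu$.

Finally, each digit $\ell$ has an *initial row*
$$x_{\rho+2,\ell}\ge\eta^4\sum_{a=0}^\rho\sum_{j=0}^2u_\ell(j)\,x_{a,j}-6\eta^5 .$$

**Step 3: Bases.** A *standard set* for lap $N$ and stop $\varphi$ consists of:

- a mass row of the stop and its three signal rows;
- on each home in use, the digit row that was correct when this home was last written, or the initial row if it has not yet been written;
- on each coordinate of $S_{r-1}\cup S_r\cup S_{r+1}$ except the marker, a zero row, or a digit or initial row with $r\notin I$.

With the wide row, we require the correct digit rows on the target and the zero rows of this stop on $S_r\cup S_{r'}$.

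If the right-hand side of a row equals $\eta^4h_1+\eta^5h_2+O(\eta^6)$ at a point, we call $(h_1,h_2)$ its *height* there.

**Lemma 1.** *For small $\eta$, every standard set is a basis. At its point, the marker is $1+O(\eta^4)$, the other coordinates are $O(\eta^4)$, and the heights are as follows.*

| Row | Height |
|---|---|
| zero row of this stop | $(0,-1)$ on the target, $(0,1)$ elsewhere |
| zero row of the previous stop | $(0,-2)$ |
| digit row of age $j$ | $(\beta_j,-2j)$ if $r\in I$, otherwise $(0,-2j)$ |
| initial row | $(u_\ell(N\bmod3),-6)$ if $r\in I$, otherwise $(0,-6)$ |
| signal row of this stop | $(0,\ \kappa+(N\bmod b^{\ell+1}))$ |
| signal row of the previous stop | $(0,h_2)$ with $h_2<\kappa$ |

*Moreover, a digit row of this stop of age $0$ has right-hand side $\eta^6\sigma_m(N\bmod b^{\ell+1})+O(\eta^7)$.*

*Proof.* Let $W=S_r$ in the narrow case and $W=S_r\cup S_{r'}$ in the wide case. All coefficients are polynomials in $\eta$. At $\eta=0$, the rows say that every coordinate except the marker $s$ is non-negative and that the sum over $W$ is at least $1$. As a system of equations this is nonsingular, and its solution is the unit vector of $s$. For $\eta>0$, the residuals at that vector are $O(\eta^4)$, which gives the stated sizes.

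The rows on the homes in use are initial or have age $0$ or $1$, and their coefficient $\beta_j$ on $s$ is not an exceptional one. Hence the home of digit $\ell$ equals $\eta^4u_\ell(N)+O(\eta^5)$. Substituting this into the signal rows, and then into (3), gives the table and the last assertion.

It remains to check the multipliers. At $\eta=0$, they equal $1$ for the mass row and for the rows on coordinates outside $W$. They equal $0$ for the rows on $W\setminus\{s\}$.

Write the mass row with the plain sum over $W$ on its left-hand side. For $z\in W$, every right-hand side has a coefficient $O(\eta^4)$ on $z$, because the signal rows sum only coordinates outside $W$. Let $\eta^4F(z)+O(\eta^5)$ be the sum of these coefficients over the rows whose limiting multiplier is $1$. Subtracting the stationarity equation of $s$ from that of $z$ shows that the row on $z$ has multiplier
$$\eta^4\big(F(z)-F(s)\big)+O(\eta^5).$$

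On each group of $W$, exactly one row per digit contributes to $F$. These rows are exact for the counter values $N$ and $N+1$. So, on $S_r$,
$$F(s)=N+\varphi/P,\qquad F(x_{r,N+1})=F(s)+1 .$$
In the wide case, $F$ equals $F(s)+1/P$ on the next marker and $F(s)+1+1/P$ on its cyclic successor in $S_{r'}$. This includes the last stop, where the next marker is $x_{0,N+1}$ and all digit rows have age $0$.

On the remaining coordinate of each group, the exceptional coefficient of digit $0$ gives $F\ge\kappa>F(s)$. The only other case is $S_0$ at the first stop of lap $0$, where the initial rows give the values $0,1,2$. Thus all multipliers are positive. ∎

Fix such an $\eta$, small enough for the comparisons below. At a standard point, a lower bound on the marker is strictly satisfied. A lower bound on any other coordinate is strictly satisfied if its height is lexicographically smaller than that of the basis row on the same coordinate.

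**Step 4: The ring.** The stops are arranged in order. Each has, in turn:

1. an *arrival node* with the narrow row, the nine zero rows and the three signal rows;
2. one node for each of its at most $27b$ digit rows;
3. one node with the wide row;
4. a *filter node*, defined next.

The first arrival node is node $1$, and it also holds the $k$ initial rows. This uses at most $28bP\le19db$ nodes. The remaining nodes are placed at the end.

The filters absorb the bases produced during start-up. Let $q_\varphi$ equal $1/2$ on $S_{r-1}\cup S_r\cup S_{r+1}$ and on $w_0,w_1,w_2$. Give its other coordinates the common value in $[-1,0]$ for which its cost is $\varphi/(2P)$. This point strictly satisfies $\Theta$ and all rows of stop $\varphi$.

Filter $\varphi$ holds a basis with point $q_\varphi$ that is strictly satisfied by all standard points, by the later points $q_{\varphi'}$ and by $(1,\dots,1)$. These are finitely many points of larger cost, so a sufficiently flat simplicial cone with apex $q_\varphi$ will do. The point $(1,\dots,1)$ is then strictly feasible for the whole program. No node holds more than $d+1$ rows.

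**Step 5: Evolution of CC.** Node $1$ starts with the standard set for lap $0$ and stop $0$. Consider the *front* that starts there and advances one node per round.

Before the front first arrives, every filter keeps its own basis, by (F). Any other node then holds only rows of $\Theta$, of the preceding filter, and of its own stop up to its own place.

We claim that, when the front reaches a node of stop $\varphi$ in lap $N$, the node computes a standard set for $(N,\varphi)$. We also claim that the point of this set strictly satisfies every non-basic row among:

- (a) the incoming basis;
- (b) the rows of this stop up to this node, including the initial rows at stop $0$;
- (c) the rows that were on the homes in use one lap earlier;
- (d) $\Theta$ and the filters.

The node's previous basis lies in (b)–(d). So, by (F), it suffices to find such a standard set among the incoming rows and the node's own.

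Item (d) holds by construction. A row in (c) has the same $h_1$ as the current row on its home and a smaller $h_2$, so it is satisfied. At stop $0$ of a later lap, the initial rows are satisfied because $3\mid b$ implies $u_\ell(N\bmod3)\le u_\ell(N)$. We check the rest of (a) and (b) node by node.

*Arrival node.* Take its narrow row, its signal rows, its zero rows off the marker, and the incoming rows on the homes in use. The incoming zero and signal rows have smaller heights than their replacements.

The incoming rows on the homes just vacated have height at most $(0,0)$, which is below $(0,1)$. These homes form the target only when $r=0$ or $r=R$. In that case their rows are initial or have age $1$, so their height is below $(0,-1)$.

The previous group now sums to at least $-3\eta^5+O(\eta^6)$. By (2), the incoming wide row has slack at least $\eta^5+O(\eta^6)$.

*Digit nodes.* Exchanging the row on a target coordinate leaves the set standard and changes no height. Each node therefore keeps the higher of its own row and the incoming one. Rows of age $1$ or $2$ lose to the zero row, and rows of age $0$ beat it. Rows of age $0$ are ordered by $\sigma_m$. After the last digit node, the target carries the three correct rows.

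*Wide node.* Replace the narrow row by the wide row. At the new point $X_{r'}=3\eta^5+O(\eta^6)$, so $Y_\varphi=1+\eta^5+O(\eta^6)>1$. Heights are unchanged. Filters and the nodes at the end of the ring pass this basis on.

Behind the front nothing changes until the next lap, by (a), (b) and (F). This proves the claim by induction.

The cost at the front strictly increases from lap to lap, up to lap $\kappa-3$. Hence no node is optimal during the first $\kappa-3$ laps, and $T\ge n(b^k-3)$.

**Step 6: Evolution of RCC.** Activate the edge $(v,v+1)$ only in the rounds $t\equiv2v\pmod{2n}$. Then $\Phi\le4n$. A node first merges the incoming basis with its previous one. It adds its own rows in the next round if they are violated, and only then transmits.

The two merges together give the basis of Step 5, provided that the first keeps those rows of that basis which the node does not own. At a node other than an arrival node, the first merge returns either the incoming basis or the basis of Step 5, by (b)–(d).

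At an arrival node, the previous basis contains the narrow row, the signal rows and the zero rows of $S_{r\pm1}$. This is also true of its initial basis, since deleting any of these rows lowers the value of its local program. Choosing the highest available row on each coordinate other than the marker gives a standard set. By the comparisons of Step 5, this set is the result of the first merge, and it contains the incoming rows on all homes in use. So RCC visits the same bases. ∎

### Proof of third and fourth statements

Let $B_0=\Theta,B_1,\dots,B_K$ be bases with points $p_0,\dots,p_K$. Let $V_t$ be the set of all rows of the program violated at $p_t$, and put
$$U_t=\Theta\cup B_{t-1}\cup B_t\cup V_t,\qquad B_{-1}=\emptyset .$$
Call the sequence *alternating* if, for every $t<K$:

- $B_{t+1}\subset B_t\cup\{h_{t+1}\}$ for some $h_{t+1}\in V_t$;
- $p_{t+1}$ strictly satisfies $U_t\setminus B_{t+1}$.

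Thus adding all violated rows advances the sequence by only one step.

**Lemma 2.** *For fixed $d\ge2$ and large $m$, there is a feasible program with at most $m$ rows that has an alternating sequence of length $\Omega(m^\alpha)$.*

*Proof.* Unused coordinates are treated as in Step 1, and it suffices to use $O(m)$ rows.

*The case $d<8$.* Minimize $y$ over the rows
$$L_t:\quad y\ge(-1)^t(t+1)x-\tau^t,\qquad 0\le t\le m,\quad\tau=1/(4m).$$
The rows $L_{t-1},L_t$ form a basis with point
$$x=(-1)^{t-1}z,\qquad y=-(t+1)z-\tau^t,\qquad z=\frac{\tau^{t-1}(1-\tau)}{2t+1}.$$
Since $2tz+\tau^t<\tau^{t-1}$, this point strictly satisfies all earlier rows. Since $2z>\tau^t$, it strictly satisfies all later rows with the parity of $t$. So $B_t=\{L_t,L_{t+1}\}$ is alternating. The program is feasible for large $y$.

*The case $d\ge8$.* Put $e=\lfloor d/2\rfloor$. We use the following result of Amenta and Ziegler (1999): for fixed $e$, there are $e$-dimensional polytopes with $m$ facets that have a planar projection with $\Omega(m^{\lfloor e/2\rfloor})$ vertices.

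A small perturbation makes such a polytope simple and the projection $(\xi,\zeta)$ generic, without losing projected vertices. We may assume that $0\le\xi\le1$ on the polytope and that the lower boundary of the projection has $\Omega(m^\alpha)$ edges. This boundary lifts to an edge path on which $\xi$ increases, with slopes $s_0<s_1<\cdots$. If $E_j$ is the set of the $e-1$ rows $g\ge0$ active on edge $j$, then
$$\zeta-s_j\xi=\text{const}+\sum_{g\in E_j}\lambda_gg,\qquad\lambda_g>0. \tag{4}$$

We first modify the start of the path. Write $E_0=\{g_1,\dots,g_{e-1}\}$. For large $A$, choose $\xi_0<\dots<\xi_{e-1}$ within $A^{-2}$ of the value of $\xi$ at the midpoint of edge $0$. Add the rows
$$\xi\ge\xi_0,\qquad\tilde g_i=g_i+A(\xi-\xi_i)\ge0 .$$
The new path begins with the edges having active sets $\{g_1,\dots,g_j,\tilde g_{j+1},\dots,\tilde g_{e-1}\}$, for $0\le j\le e-2$, and then follows the old path. The new edges stay within $O(1/A)$ of the midpoint, so no other row interferes. They satisfy (4), with the increasing slopes $s_0-A\sum_{i>j}\lambda_{g_i}$.

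The added rows hold on the forward extension of every edge, up to $\xi=3$. On the new edges and on old edge $0$, this follows from the formula for $\tilde g_i$. On later edges, $\xi-\xi_i$ is bounded away from zero and $g_i$ is bounded, so it holds for large $A$. Renumber the edges from $0$, and let $z_j$ be the first vertex of edge $j$.

Now take two copies $u,v\in\mathbb R^e$, each subject to all these rows, and work in the hyperplane $\xi(u)+\xi(v)=3$. Minimize
$$\zeta(u)+\zeta(v)+\mu\,\xi(v),\qquad 0<\mu<\min_j(s_{j+1}-s_j).$$
Define the points as follows.

- At $p_{2j}$, take $v=z_j$ and $u$ on the forward extension of edge $j$.
- At $p_{2j-1}$, take $u=z_j$ and $v$ on the forward extension of edge $j-1$.

Let $B_t$ consist of the $e$ rows of the vertex and the $e-1$ rows of the edge.

Apply (4) to the copy on the extended edge. The part of the cost left for the other copy is $\zeta-s\xi$, with $s=s_j-\mu$ or $s=s_{j-1}+\mu$, respectively. For $j\ge1$ we have $s_{j-1}<s<s_j$, so (4) gives positive multipliers on all rows of $z_j$. For $j=0$, the row $\xi\ge\xi_0$ has multiplier $\mu$. Hence every $B_t$ is a basis.

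Consecutive bases differ in one row. The copy at a vertex satisfies all of its rows, and the two copies take this role in turn. The other copy has just left a vertex along an edge, so it satisfies all rows of that vertex. These include its rows in the two preceding bases. It also satisfies its rows in $B_0$, as shown above. All non-basic inequalities here are strict, so the sequence is alternating.

To make the program feasible, add a variable $\omega$ to the left-hand side of every row outside $B_0$. Put $\omega\ge0$ into every basis, and give $\omega$ a cost larger than all the sums of multipliers. The dimension is now $2e\le d$. ∎

**The network.** A *channel* is a digraph arranged in layers, with edges only from one layer to the next. It has one entry and one exit, and every node lies on a path between them.

Take a complete binary out-tree with root $o$ and $W$ leaves, and a mirror-image in-tree with root $o'$. Add:

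- an edge from each out-tree node to its mirror image;
- a copy of one fixed channel from each out-leaf to its mirror image;
- a directed return path from $o'$ to $o$.

Call a placement of the rows of Lemma 2 outside $\Theta$, possibly with repetitions, *good* if:

- every row lies in a channel, but not at its exit;
- each channel contains at most one row;
- some copy of $h_1$ is at least as close to its exit as every other row.

**Lemma 3.** *Under a good placement, in both algorithms, the successive bases of $o$ are $B_0,\dots,B_K$. Each change requires a traversal of the return path.*

*Proof.* We prove that the following invariant holds when $o$ first holds $B_t$, for $t\ge1$:

- all nodes hold rows of $U_{t-1}$;
- the return path holds $B_t$;
- the rest of the out-tree, and every channel without a row of $V_{t-1}$, holds $B_{t-1}$.

At the start, only rows of $V_0$ enter any basis, and a node with $h_1$ holds $B_1$. By (F), $B_1$ survives every merge within $U_0$. By the third condition on the placement, it reaches $o'$ no later than any other change. This gives the invariant for $t=1$.

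Assume the invariant for $t<K$. Since $p_t$ satisfies $U_{t-1}$, the basis $B_t$ descends the out-tree unchanged. Through the mirror edges, it replaces every basis of the in-tree before anything new leaves the channels.

A channel without a row of $V_t$ simply passes $B_t$ on. A channel with a row of $V_t$ previously held $B_{t-1}$, because $V_t\cap V_{t-1}=\emptyset$. It therefore produces only rows of $U_t$. The channel with $h_{t+1}$ produces $B_{t+1}$, by (F).

All channels have the same number of layers, so these outputs first appear simultaneously. In RCC they all appear one round later and are preceded by $B_t$. They ascend the in-tree level by level, meeting only rows of $U_t$. Hence $o'$ passes directly from $B_t$ to $B_{t+1}$, which then travels to $o$. This is the invariant for $t+1$. ∎

For (iii), take $W=\Theta(m)$ channels of two nodes each, put the rows at the entries, and use a return path of length $m$. The placement is good and $n=\Theta(m)$. Lemmas 2 and 3 give $T=\Omega(n^{\alpha+1})$.

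For (iv), let the return path be a single edge. Let each channel be a binary out-tree and a binary in-tree glued at their leaves. Choose the channel size $Q\ge500m$ and the number of channels $W\ge500m^2$ as small as possible. Then $n=\Theta(m^3)$, and the diameter is $O(\log n)$.

The list consists of the rows of Lemma 2 outside $\Theta$, a further $9m$ copies of $h_1$, and redundant rows. At most $5W$ nodes are exits or lie outside the channels. So the first two conditions of a good placement fail with probabilities at most $50m/Q$ and $50m^2/W$. By symmetry, the third fails with probability at most $1/10$. The placement is therefore good with probability at least $7/10$, and then $T=\Omega(m^\alpha)=\Omega(n^{\alpha/3})$. ∎

**Remark 2.** Notarstefano and Bullo (2011) initialize each node with its own row instead of its local basis. Statements (iii) and (iv) also hold for that initialization, with $\Theta$ included in every local program. Indeed, no row sits at an exit, so a row satisfied at $p_0$ is discarded before it leaves its channel.

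## 5. Conclusions

In fixed dimension, with at most $d+1$ constraints per node, the worst-case completion time of constraints consensus on static networks is $n^{d-O(1)}$. The conservative approach of counting bases is thus correct up to a constant in the exponent. Linear time fails in the plane, and for $d\ge16$ it fails under random placement as well. The fast convergence seen in simulations cannot follow from non-degeneracy, bounded degree and small diameter alone.

The exact exponent remains open for $d\ge3$. For RCC on static graphs, and for either algorithm with one row per node, we obtain only the smaller exponent $\alpha+1$. The upper bound does not cover programs whose rows depend on the uncertainty.
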